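# Translation-Invariant Reweighting with Weakly Convex Losses: The Exact Threshold for Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study training schemes that weight finitely many groups of data according to their current losses. The weighting rule $W$ may be discontinuous or set-valued, but it must ignore a common shift of all losses. For 1-Lipschitz weakly convex losses on a compact convex set, we determine exactly which stationarity residuals can be reached at a cost independent of the model dimension. The threshold is a number $\chi(W)$, equal to a uniform $\ell_1$-distance from the rule to the nearest gradient direction field of a risk functional. A stochastic method finds a nearly stationary point with residual $\chi(W)+\varepsilon$ from $\tilde{\mathcal O}(\varepsilon^{-4})$ samples. Every fixed residual below $\chi(W)$ requires exponentially many queries in the dimension and is PPAD-hard to reach. The hard losses are noiseless and smooth, with a smoothness constant and domain radius that depend only on the rule and the target residual. For the self-normalized version of the mean–semideviation weights on three data points, the threshold is $\varkappa^2/(18+24\varkappa+7\varkappa^2)$.

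## 1. Introduction

Robust training procedures that reweight the data seek a solution of

$$
0\in\partial\langle q,h\rangle(x)+N_X(x),\qquad q\in W(h(x)).\tag{1}
$$

The model $x$ ranges over $X\subset\mathbb R^n$, and $h_i(x)=\mathbb E_{D\sim\mathbb P_i}[\ell(x,D)]$ is its loss on the $i$-th of $m$ groups. A group may be a single data point. The map $W$ turns the loss vector $h(x)$ into weights in the probability simplex $\mathcal S\subset\mathbb R^m$. Thus (1) asks for a model that is stationary under the distribution selected by its own losses.

We call $W:\mathbb R^m\rightrightarrows\mathcal S$ a *rule* if it has nonempty convex values, has a closed graph, and is translation invariant:

$$
W(z+t\mathbf 1)=W(z),\qquad z\in\mathbb R^m,\ t\in\mathbb R.
$$

A discontinuous translation-invariant weighting becomes a rule once its graph is closed and its values are convexified.

Distributionally robust optimization is the case $W=\partial\rho$, where $\rho(z)=\max_{q\in\mathcal M}\langle q,z\rangle$ for an ambiguity set $\mathcal M$. Zhu, Gürbüzbalaban and Ruszczyński (2023) treat the mean–semideviation risk with parameter $\varkappa\in[0,1]$. On $m$ equally likely points, with a bar denoting the average of the coordinates, its weights are

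$$
q_i=\frac{1+\xi_i-\bar\xi}{m},\qquad
\xi_i\in\begin{cases}\{\varkappa\},&z_i>\bar z,\\ [0,\varkappa],&z_i=\bar z,\\ \{0\},&z_i<\bar z.\end{cases}\tag{2}
$$

They prove that, for weakly convex losses, every accuracy can be reached with a number of samples independent of $n$.

An equally natural way to emphasize above-average losses is to multiply their weights by $1+\varkappa$ and renormalize:

$$
q_i=\frac{1+\xi_i}{m(1+\bar\xi)}.\tag{3}
$$

These weights lie in the same ambiguity set as (2) and differ from them by $\mathcal O(\varkappa^2)$. Hence a residual of order $\varkappa^2$ in (1) is within reach. How much smaller can the residual be made? We answer this question for every rule, including the constant.

**Contributions.** Normalize the losses to be 1-Lipschitz. Let $\mathcal R$ be the set of Lipschitz functions $\rho:\mathbb R^m\to\mathbb R$ with $\rho(z+t\mathbf 1)=\rho(z)+t$. We call them *risk functionals*; they need not be convex or monotone. Define

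$$
\operatorname{dev}(W,\rho)=\operatorname*{ess\,sup}_{z\in\mathbb R^m}\ \min_{q\in W(z),\ \lambda\ge0}\|q-\lambda\nabla\rho(z)\|_1 .\tag{4}
$$

The threshold is $\chi(W)=\min_{\rho\in\mathcal R}\operatorname{dev}(W,\rho)$. Stationarity is understood in the sense of Definition 1.

- The number $\chi(W)$ is also the supremum of the slopes of closed paths of loss vectors along which the weighted loss always increases (Theorem 2).
- Residual $\chi(W)+\varepsilon$ is attained with $\tilde{\mathcal O}(\varepsilon^{-4})$ samples, independently of $n$, for nonsmooth weakly convex losses of bounded variance (Theorem 4).
- Every residual $\gamma<\chi(W)$ requires $2^{\Omega(n)}$ queries from any randomized algorithm and is PPAD-hard to reach. The smoothness constant and the radius of the hard instances depend only on $W$ and $\gamma$ (Theorem 8).
- For the rule (3) with $m=3$, the threshold is $\varkappa^2/(18+24\varkappa+7\varkappa^2)$. At $\varkappa=1$ it equals $1/49$ (Proposition 9).

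**Related Work.** Guarantees for nonconvex robust and compositional learning, such as those of Jin et al. (2021), Zhu et al. (2023), Hu et al. (2023) and Chen et al. (2025), concern the minimization of an objective. The same holds for the risk-neutral $\mathcal O(\varepsilon^{-4})$ bound of Davis and Drusvyatskiy (2019). Zhai et al. (2023) study general reweighting schemes, with a focus on the models they select.

*Decision-dependent distributions.* Problem (1) is a form of performative stability. For smooth nonconvex losses, Li and Wai (2024) bound the limiting residual of stochastic gradient schemes in terms of the sensitivity of the distribution to the model. Sensitivity does not determine the threshold: both (2) and (3) are discontinuous, yet only (3) has a positive threshold. Anagnostides et al. (2026) prove PPAD-hardness and exponential query bounds for performative stability by encoding a hard problem in the distribution map. Here the rule is fixed in advance and sees only $m$ numbers.

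*Equilibrium lower bounds.* The hidden-path construction of Section 4.1 adapts Hirsch et al. (1989), with the use of error-correcting codes from Rubinstein (2016). Related lower bounds appear in Babichenko (2016) and Bernasconi et al. (2026). Exact inapproximability constants are known for certain games (Deligkas et al., 2023). The main new step here is Lemma 7. It transfers a hard vector field to an arbitrary given rule with an arbitrarily small loss in the residual.

*Cycles and potentials.* Closed paths of perpetual increase are the Ville cycles of consumer theory (Hurwicz and Richter, 1979). Their duality with potentials is in the spirit of Sullivan (1976). The oscillations in Lemma 6 are the classical device of Nash (1954) and Gromov (1986).

**Notation and Preliminaries.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $N_X$ is the normal cone. A function $\varphi$ is $\delta$-weakly convex if $\varphi+\frac\delta2\|\cdot\|^2$ is convex. Its subgradients $g\in\partial\varphi(x)$ satisfy

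$$
\varphi(y)\ge\varphi(x)+\langle g,y-x\rangle-\tfrac\delta2\|y-x\|^2 .
$$

For $\eta>0$ put

$$
W^\eta(z)=\operatorname{conv}\bigcup_{\|z'-z\|_\infty\le\eta}W(z').
$$

The oriented segment from $z$ to $z'$ is *$\gamma$-steep* if

$$
\langle q,z'-z\rangle>\gamma\|z'-z\|_\infty\quad\text{for all }y\in[z,z'],\ q\in W(y).
$$

A *$\gamma$-cycle* is a closed polygon whose sides are all $\gamma$-steep. Our working definition of the threshold is

$$
\chi(W)=\sup\big(\{0\}\cup\{\gamma\ge0:\text{a }\gamma\text{-cycle exists}\}\big)\in[0,1].\tag{5}
$$

Since $W$ has a closed graph and $\mathcal S$ is compact, steepness is *stable*. It survives a small increase of $\gamma$, a small displacement of the endpoints, and the replacement of $W$ by $W^\eta$ for small $\eta$. In particular, there is no $\chi(W)$-cycle.

## 2. A Local Robust Descent (LRD) Method

**Assumption 1.** The feasible set $X$ is nonempty, compact and convex.

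**Assumption 2.** On an open convex set containing $X$:

1. For every $D$, the function $\ell(\cdot,D)$ is 1-Lipschitz and $\delta$-weakly convex, and a measurable selection of its subgradients is available.
2. Under each $\mathbb P_i$, the variable $\ell(x,D)$ is integrable and has variance at most $\sigma^2$.

The case of $L$-Lipschitz losses follows by rescaling $x$, and the threshold becomes $L\chi(W)$. We write

$$
\Delta=\max_i\big(\max_Xh_i-\min_Xh_i\big).
$$

Under these assumptions (1) has a solution. Indeed, the minimizer $y(x,q)$ of $\langle q,h(y)\rangle+(\delta+1)\|y-x\|^2$ over $X$ is continuous in $(x,q)$. Kakutani's theorem gives a fixed point of $(x,q)\mapsto\{y(x,q)\}\times W(h(x))$, and this point solves (1).

Both $\partial h_i$ and $W$ may jump, so we allow small errors in their arguments. Chen et al. (2025) use a similar relaxation for compositional objectives.

**Definition 1.** A point $x\in X$ is *$(\gamma,\eta)$-stationary* if there are $\hat x\in X$ and $q\in W^\eta(h(\hat x))$ such that $\|\hat x-x\|\le\eta$ and

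$$
\operatorname{dist}\big(0;\ \partial\langle q,h\rangle(\hat x)+N_X(\hat x)\big)\le\gamma .
$$

We call $\gamma$ the *residual*.

The method treats the weights that the rule can produce near the current losses as a temporary ambiguity set. It looks for a short step that lowers the loss under all of these weights. The inner loop is the stochastic saddle-point iteration of Nemirovski et al. (2009).

---

**Algorithm 1: LRD method**

**Input:** $x^0\in X$, level $\gamma$, tolerance $\varepsilon$, radius $r$, and integers $K,T,b,B$.

For $k=0,\dots,K-1$:

1. For each $i$, let $u_i^k$ be the median of $B$ independent averages of $b$ samples of $\ell(x^k,D)$, $D\sim\mathbb P_i$. Set $Q_k=W^{\varepsilon/2}(u^k)$ and $X_k=\{y\in X:\|y-x^k\|\le r\}$.
2. Start from $y^1=x^k$ and any $q^1\in Q_k$. For $t=1,\dots,T$, draw fresh $D_i^t\sim\mathbb P_i$ for all $i$, and compute
$$
g^t\in\sum_iq_i^t\,\partial_x\ell(y^t,D_i^t),\qquad d_i^t=\ell(x^k,D_i^t)-\ell(y^t,D_i^t),
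$$
$$
y^{t+1}=\Pi_{X_k}\Big(y^t-\frac r{\sqrt T}\,g^t\Big),\qquad q^{t+1}=\Pi_{Q_k}\Big(q^t-\frac{\sqrt2}{r\sqrt{mT}}\,d^t\Big).
$$
3. Let $\pi_k=\min_{q\in Q_k}\frac1T\sum_t\langle q,d^t\rangle$. If $\pi_k\le(\gamma+\varepsilon/2)r$, stop and **output** $x^k$. Otherwise set $x^{k+1}=\frac1T\sum_ty^t$.

---

## 3. Convergence rate above the threshold

Problem (1) comes with no objective function. We first construct a substitute from the absence of steep cycles. The algorithm does not need to know it.

**Theorem 2.** *For every rule $W$,*

$$
\chi(W)=\min_{\rho\in\mathcal R}\operatorname{dev}(W,\rho).
$$

*If $\chi=\chi(W)<1$, there is a minimizer that is nondecreasing along $\chi$-steep segments and is Lipschitz in $\|\cdot\|_\infty$ with constant $\Lambda=(1+\chi)/(1-\chi)$.*

**Proof.** Let $\rho\in\mathcal R$, and suppose that a $\gamma$-cycle exists with $\gamma\ge\operatorname{dev}(W,\rho)$. By Fubini's theorem and stability, some small translate is a $\gamma$-cycle at almost every point of which $\rho$ is differentiable and the minimum in (4) is at most $\gamma$. At such a point $z$, on a side with direction $v$, the minimizing pair $(q,\lambda)$ satisfies

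$$
\lambda\langle\nabla\rho(z),v\rangle\ge\langle q,v\rangle-\gamma\|v\|_\infty>0 .
$$

Then $\rho$ increases strictly around a closed polygon, which is impossible. Hence $\chi\le\operatorname{dev}(W,\rho)$.

If $\chi=1$, taking $\lambda=0$ gives equality for every $\rho$. Suppose $\chi<1$. Write $z\prec z'$ if a polygonal path with $\chi$-steep sides leads from $z$ to $z'$. This relation is transitive, irreflexive, and invariant under shifts along $\mathbf 1$. Since $\langle q,t\mathbf 1+e\rangle\ge t-\|e\|_\infty$ for all $q\in\mathcal S$,

$$
z\prec z+t\mathbf 1+e\qquad\text{whenever }t>\Lambda\|e\|_\infty .\tag{6}
$$

Define

$$
\rho(z)=\inf\{t:z\prec t\mathbf 1\}.
$$

By (6), $\rho(z)\le\Lambda\|z\|_\infty$. If $s>\Lambda\|z\|_\infty$ and $z\prec t\mathbf 1$, then $-s\mathbf 1\prec z\prec t\mathbf 1$, and irreflexivity together with (6) forces $t>-s$. Thus $\rho$ is finite.

By construction, $\rho(z+t\mathbf 1)=\rho(z)+t$, and $z\prec z'$ implies $\rho(z)\le\rho(z')$. With (6), this gives $\rho(z)\le\rho(z+e)+\Lambda\|e\|_\infty$, which is the Lipschitz bound.

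Let $g=\nabla\rho(z)$ exist, so that $\langle g,\mathbf 1\rangle=1$. The minimax theorem yields

$$
\min_{q\in W(z),\,\lambda\ge0}\|q-\lambda g\|_1=\max\Big\{\min_{q\in W(z)}\langle q,v\rangle:\ \|v\|_\infty\le1,\ \langle g,v\rangle\le0\Big\}.
$$

Suppose this value exceeds $\chi$. Subtracting a small positive multiple of $\mathbf 1$ from a maximizer gives $v'$ with

$$
\langle g,v'\rangle<0,\qquad \min_{q\in W(z)}\langle q,v'\rangle>\chi\|v'\|_\infty .
$$

Short segments from $z$ in the direction $v'$ are then $\chi$-steep, so $\langle g,v'\rangle\ge0$. This contradiction shows that $\operatorname{dev}(W,\rho)\le\chi$. ∎

**Remark 3.** If $\operatorname{dev}(W,\rho)=0$, summing coordinates gives $\lambda=1$, so $\nabla\rho\in W$ almost everywhere. Then $\rho$ is monotone and its Clarke subdifferential is contained in $W$. If $W$ is also a monotone operator, then $\rho$ is convex, and $W=\partial\rho$ by maximal monotonicity. Among monotone rules, therefore, threshold zero corresponds to convex risk measures.

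**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let $\chi(W)\le\gamma<1$ and $\varepsilon,p\in(0,1)$. Run Algorithm 1 with*

$$
r=\frac{\varepsilon}{40(1+\delta)},\qquad K=\Big\lfloor\frac{10\Delta}{(1-\gamma)\varepsilon r}\Big\rfloor+1,\qquad T=\Big\lceil\frac{3200}{\varepsilon^2}\Big(m+\log\frac{16K}p\Big)\Big\rceil,
$$

*$b=\lfloor64\sigma^2/\varepsilon^2\rfloor+1$ and $B=\lceil8\log(2mK/p)\rceil$. With probability at least $1-p$, it outputs a $(\gamma+\varepsilon,\varepsilon)$-stationary point. The number of samples is at most*

$$
Km(T+bB)=\mathcal O\left(\Big(1+\frac{(1+\delta)\Delta}{(1-\gamma)\varepsilon^2}\Big)\frac{m(m+\sigma^2)}{\varepsilon^2}\log\frac{2mK}p\right).
$$

The case $\chi(W)=1$ needs no algorithm, because every point has residual at most one.

**Proof.** *Estimation errors.* By the Chebyshev and Hoeffding inequalities, $\|u^k-h(x^k)\|_\infty\le\varepsilon/4$ except with probability $p/(2K)$. In that case

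$$
W(z)\subset Q_k\subset W^\varepsilon(h(y))\qquad\text{if }\|z-h(x^k)\|_\infty\le r\text{ and }y\in X_k.\tag{7}
$$

Let $\mathbb E_t$ condition on the history before the samples $D_i^t$ are drawn. Then $\mathbb E_td^t=h(x^k)-h(y^t)$. Consider the $m+3$ martingale difference sequences

$$
d_i^t-\mathbb E_td_i^t,\quad\langle q^t,d^t-\mathbb E_td^t\rangle,\quad\langle g^t-\mathbb E_tg^t,y^t-x^k\rangle,\quad r(g^t-\mathbb E_tg^t).\tag{8}
$$

All have norm at most $2r$. For Hilbert-space martingale differences bounded by $c$, the average of $T$ terms exceeds $a$ in norm with probability at most $2\exp(-Ta^2/(2c^2))$ (Pinelis, 1994). Hence all the averages in (8) have norm at most $\varepsilon r/20$, except with probability $p/(2K)$. We assume from now on that these bounds and (7) hold in every iteration.

*Iterations that stop.* Nonexpansiveness of the projections gives the usual regret bounds, for all $y\in X_k$:

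$$
\frac1T\sum_t\langle g^t,y^t-y\rangle\le\frac r{\sqrt T}\le\frac{\varepsilon r}{20},\qquad
\frac1T\sum_t\langle q^t,d^t\rangle-\pi_k\le r\sqrt{\frac{2m}T}\le\frac{\varepsilon r}{20}.
$$

By weak convexity,

$$
\langle q^t,h(x^k)-h(y)\rangle\le\langle q^t,\mathbb E_td^t\rangle+\langle\mathbb E_tg^t,y^t-y\rangle+2\delta r^2 .
$$

Average this inequality and put $\hat q=\frac1T\sum_tq^t\in Q_k$. The two regrets, the last three errors in (8), and $2\delta r^2$ each contribute at most $\varepsilon r/20$. If the method stops, it follows that

$$
\langle\hat q,h(x^k)-h(y)\rangle\le\pi_k+\tfrac{3}{10}\varepsilon r<(\gamma+\varepsilon)r,\qquad y\in X_k.\tag{9}
$$

Let $\hat x$ minimize $\langle\hat q,h(y)\rangle+(\gamma+\varepsilon)\|y-x^k\|$ over $X_k$. By (9), $\|\hat x-x^k\|<r$, so $\hat x$ is a local minimizer over $X$. Its optimality condition and (7) show that $x^k$ is $(\gamma+\varepsilon,\varepsilon)$-stationary.

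*Iterations that continue.* Put $v=h(x^k)-h(x^{k+1})$, so $\|v\|_\infty\le r$. Weak convexity gives

$$
h_i(x^{k+1})\le\frac1T\sum_th_i(y^t)+\frac{\delta r^2}2 .
$$

With $s=\varepsilon r/5$, every $q\in Q_k$ therefore satisfies

$$
\langle q,v\rangle\ge\pi_k-\frac{\varepsilon r}{20}-\frac{\delta r^2}2>\gamma r+2s .
$$

Consequently $\langle q,v-s\mathbf 1\rangle>\gamma\|v-s\mathbf 1\|_\infty$. By (7) and translation invariance, the segment from $h(x^{k+1})$ to $h(x^k)-s\mathbf 1$ is $\gamma$-steep. The functional of Theorem 2 thus satisfies

$$
\rho(h(x^{k+1}))\le\rho(h(x^k))-s .
$$

The oscillation of $\rho\circ h$ on $X$ is at most $\Lambda\Delta\le2\Delta/(1-\gamma)<Ks$. Hence the method stops within $K$ iterations. ∎

## 4. Intractability below the threshold

The lower bound has three steps. We build a vector field $U$ that has unit length away from a set that is hard to find. We approximate it by $\nabla a+b\nabla c$ for three scalar functions. We then use a steep cycle to convert these functions into losses with $\nabla h_i\approx v_iU$, where $\|v\|_\infty\le1$ and $\langle q,v\rangle$ is at least nearly $\chi(W)$ for all admissible weights $q$.

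### 4.1 A hidden-path vector field

Let $G$ be a directed graph on $\{0,1\}^k$ with in-degrees and out-degrees at most one. Let $o$ be a known vertex with in-degree zero and out-degree one. An *end* is a vertex other than $o$ with total degree one. When successors and predecessors are given by circuits, finding an end is the PPAD-complete problem END-OF-LINE (Papadimitriou, 1994).

By replacing each non-isolated vertex with a directed path of eight vertices, we may assume that every nontrivial component has at least eight vertices. Assign to the vertices unit vectors $e_u\in\mathbb R^n$ such that

$$
|\langle e_u,e_{u'}\rangle|\le10^{-4}\qquad(u\ne u').\tag{10}
$$

For $x$ in the ball $\mathbb B=\{\|x\|<3\}$, let

$$
C(x)=\{o\}\cup\{u:\langle x,e_u\rangle\ge1/4\}.
$$

**Lemma 5.** *There are universal constants $r_0,C_0>0$, a set $\mathcal G\subset\mathbb B$, and smooth functions $f_1,\dots,f_4,g_1,\dots,g_4$ on $\mathbb B$ with the following properties, where $U=\sum_jf_j\nabla g_j$.*

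1. *The values, gradients and Hessians of the eight functions have norm at most $C_0$.*
2. *$\|U\|\le1$ everywhere, $\|U\|=1$ outside $\mathcal G$, and $U(x)=x/2$ when $\|x\|=2$.*
3. *$|C(x)|\le150$. Near $x$, the eight functions are determined by the part of $G$ within four steps of $C(x)$. If $x$ is within $r_0$ of a point of $\mathcal G$, this part contains an end.*

**Proof.** *The curves.* List the vertices of each nontrivial component in order as $u_1,u_2,\dots$, periodically for a cycle. Interpolate $j\mapsto e_{u_j}$ linearly. Extend the path starting at $o$ by $t\mapsto te_o$ on $[-1,1]$. Convolve with a fixed even smooth probability density supported in $[-1/8,1/8]$, and shorten each parameter interval by $1/8$ at both ends.

This gives a smooth map $\Gamma$ on a disjoint union of intervals and circles. We have $\|\Gamma\|\le1$ and $\|\Gamma'\|\le2$, and the second and third derivatives have universal bounds. On the main path, $\Gamma(t)=te_o$ for $|t|\le7/8$. Call $[-7/8,1/2]$ its *initial part*.

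Say that $t$ *involves* $u_j$ if $|t-j|<9/8$. Parameters $t\le1$ on the main path also involve $o$. Then $\Gamma(t)=\sum_u\lambda_u(t)e_u$, where the sum runs over at most three involved vertices.

We claim that

$$
\|\Gamma(t)-\Gamma(t')\|\ge\tfrac1{10}\min\{1,|t-t'|\},\tag{11}
$$

where the parameter distance is intrinsic and is infinite between components. By (10), the Gram matrix of any six of the vectors has eigenvalues at least $0.999$. Hence any vertex function $\phi$ with $|\phi|\le4$ satisfies

$$
\Big|\sum_u\phi(u)\big(\lambda_u(t)-\lambda_u(t')\big)\Big|\le10\,\|\Gamma(t)-\Gamma(t')\| .
$$

If $t$ and $t'$ involve no common vertex, one of them does not involve $o$. Taking $\phi$ to be the indicator of its vertices makes the left side equal to one.

If both involve $u_j$, take $\phi(u_i)=i-j$ for $|i-j|\le2$. On the main path with $j\le2$, take $\phi(u_i)=i$ for $i\le4$ instead. Interpolation and convolution preserve affine functions, so the left side equals $|t-t'|$. This proves (11).

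Outside the initial part, $\sum_u\lambda_u\ge1/2$ and $\sum_u\lambda_u'\ge0$. Only three vertices are involved, so there

$$
\|\Gamma(t)+A\Gamma'(t)\|\ge1/4\qquad\text{for all }A\ge0.\tag{12}
$$

*Coordinates near the curves.* Choose a universal $r_0<1/140$ with $287r_0\sup\|\Gamma''\|\le1/200$. Let $\mathcal N$ be the open $7r_0$-neighborhood of the curves.

For $x\in\mathcal N$, any two nearest parameters are within $140r_0$ of each other, by (11). Between them, the second derivative of $\frac12\|x-\Gamma(t)\|^2$ is

$$
\|\Gamma'\|^2-\langle x-\Gamma,\Gamma''\rangle\ge1/200 .
$$

Thus the nearest parameter $s=s(x)$ is unique and continuous. Put $\nu=x-\Gamma(s)$ and $d=\|\nu\|$. Where $s$ is not an endpoint, the implicit function theorem shows that $s$ is smooth and

$$
\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-\langle\nu,\Gamma''(s)\rangle},\qquad\nabla\frac{d^2}2=\nu,\qquad\nu\perp\nabla s .
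$$

These formulas give $\|\nabla s\|\ge1/4$ and universal bounds on the first two derivatives of $s$ and $d^2$.

*The field.* Fix smooth cutoffs as follows.

- $\vartheta(s)\in[0,1]$ vanishes within $1/4$ of the parameter endpoints and equals one at distance at least $1/2$ from them.
- $\beta(d)\in[0,1]$ equals one for $d\le2r_0$ and vanishes for $d\ge3r_0$.
- $\alpha(d)\in[-1,1]$ equals $-1$ on $[0,r_0]$ and $1$ on $[2r_0,3r_0]$. It is nonnegative beyond $3r_0$ and vanishes for $d\ge4r_0$.

Set $U_0(x)=x$ outside $\mathcal N$, and

$$
U_0(x)=x+\frac3{r_0}\,\vartheta(s)\big(\beta(d)\,\nu+\alpha(d)\nabla s\big),\qquad x\in\mathcal N.
$$

Let $\mathcal G$ consist of the points of $\mathcal N$ for which $s$ is within $1/2$ of an endpoint other than the start of the main path. We check that $\|U_0\|\ge r_0$ outside $\mathcal G$.

- Outside $\mathcal N$, we have $\|x\|\ge7r_0$, because the origin lies on a curve. If $s=-7/8$, then $U_0=x$ has norm at least $7/8-7r_0$.
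- On the rest of the initial part, $U_0=(s+3\vartheta\alpha/r_0)e_o+(1+3\vartheta\beta/r_0)\nu$. If $d\ge r_0$, the second term suffices. Otherwise $\alpha=-1$, and the first coefficient is at most $-3/8$.
- At the remaining points $\vartheta=1$. If $d\le3r_0$, then either $|\alpha|=1$, or $\beta=1$ and $d\ge r_0$. By orthogonality, the added term has norm at least $3$, while $\|x\|\le2$.
- If $\vartheta=1$ and $d>3r_0$ outside the initial part, then $U_0=\nu+\Gamma(s)+A\Gamma'(s)$ with $A\ge0$. By (12), its norm is at least $1/4-7r_0$.

Let $U=U_0/\omega(\|U_0\|)$. Here $\omega$ is smooth, positive and constant near zero, with $\omega(t)\ge t$ everywhere and $\omega(t)=t$ for $t\ge r_0$. This proves part 2.

Let $\Theta$ be a product of smooth cutoffs in $s$ and $d$. Choose it to equal one if $d\le5r_0$ and $s$ is at least $1/4$ from the endpoints. Choose it to vanish if $d\ge6r_0$ or $s$ is within $1/8$ of an endpoint. Put

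$$
g_1=\tfrac12\|x\|^2,\quad g_2=\tfrac12\Theta d^2,\quad g_3=\Theta\sin2\pi s,\quad g_4=\Theta\cos2\pi s .
$$

Wherever the added term in $U_0$ is nonzero, $\nu=\nabla g_2$ and $2\pi\nabla s=g_4\nabla g_3-g_3\nabla g_4$. Substitution gives $U=\sum_jf_j\nabla g_j$ with the bounds in part 1.

*Locality.* If $J$ vertices satisfy $\langle x,e_u\rangle\ge1/4$, then $J/4\le3(J+10^{-4}J^2)^{1/2}$, so $J\le146$.

Suppose $\|x-\Gamma(t)\|\le8r_0$ and $t$ does not involve $o$. Then $\Gamma(t)$ is a convex combination of at most three vectors $e_u$, and

$$
\langle x,\Gamma(t)\rangle\ge0.33-8r_0>1/4 .
$$

So every curve point within $8r_0$ of $x$ involves a vertex of $C(x)$. The eight functions near $x$ depend only on these pieces of the curves, on $s$ modulo one, and on nearby endpoints. Both remaining assertions of part 3 follow. ∎

### 4.2 From the vector field to the losses

**Lemma 6.** *For every $\varepsilon>0$ there are smooth functions $a,b,c$ on $\mathbb B$ such that*

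$$
\|\nabla a+b\nabla c-U\|\le\varepsilon .
$$

*They are obtained by composing $(f_1,\dots,g_4)$ with a smooth map $\mathbb R^8\to\mathbb R^3$ that depends only on $\varepsilon$.*

**Proof.** Start from $a=b=c=0$ and add the four terms $f\nabla g$ one at a time. For a large number $N$, set

$$
\tilde a=a-\frac bN\sin(N^2g)-\frac f{2N^2}\sin(2N^2g),\qquad
\tilde b=b+\frac{2f}N\cos(N^2g),\qquad
\tilde c=c+\frac1N\sin(N^2g).
$$

In $\nabla\tilde a+\tilde b\nabla\tilde c$ the terms of order $N$ cancel. Since $2\cos^2\theta-\cos2\theta=1$,

$$
\nabla\tilde a+\tilde b\nabla\tilde c=\nabla a+b\nabla c+f\nabla g+\mathcal O(1/N).
$$

The error constant depends only on bounds for $f,\nabla f,\nabla b,\nabla c$. By Lemma 5, at each of the four steps we can make the error at most $\varepsilon/4$ with an $N$ that depends only on $\varepsilon$. ∎

The next lemma is where the rule enters. If $b$ were a constant $j$, the field $\nabla a+b\nabla c$ would be the gradient of the phase $a+jc$, and the losses could simply run around a steep cycle with that phase. We therefore use the phase $a+jc$ when $b$ is near the integer $j$. The difficulty is to pass from one phase to the next without losing steepness at any point.

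**Lemma 7.** *Suppose a $\gamma$-cycle exists, with $0<\gamma<1$. There is $\eta>0$ such that the sets*

$$
\mathcal K(z)=\{v:\ \|v\|_\infty\le1,\ \langle q,v\rangle\ge\gamma\text{ for all }q\in W^\eta(z)\}
$$

*have the following property. For every $\varepsilon>0$ there are a smooth map $\Psi:\mathbb R^3\to\mathbb R^m$ and a constant $C$ such that, at every $(a,b,c)$,*

$$
\operatorname{dist}_\infty\big(\partial_a\Psi;\mathcal K(\Psi)\big)\le\varepsilon,\qquad
\|\partial_b\Psi\|_\infty\le C,\qquad\|\partial_c\Psi-b\,\partial_a\Psi\|_\infty\le C.\tag{13}
$$

**Proof.** By stability, the sides of the cycle are $\gamma$-steep for $W^{2\eta}$ when $\eta$ is small. Traverse the cycle periodically at unit $\ell_\infty$ speed and mollify over a window of length $\eta$. The resulting smooth periodic curve $Z$ satisfies $Z'(\theta)\in\mathcal K(Z(\theta))$.

The sets $\mathcal K(z)$ are convex and do not change when $z$ is shifted along $\mathbf 1$. With $\bar\gamma=(1+\gamma)/2$, we also have

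$$
\bar\gamma\mathbf 1+e\in\mathcal K(z)\qquad\text{for all }z\text{ and all }\|e\|_\infty\le1-\bar\gamma.\tag{14}
$$

*Step 1: switching the cycle off.* We slow the cycle to rest and then shrink it to a point. A drift along $\mathbf 1$ maintains steepness throughout.

Choose $T_0$ large, and then $P$ much larger. Take a smooth $A:[0,P]\to[0,1]$ that vanishes near $0$ and $P$, equals one on $[T_0,P-T_0]$, and satisfies $|A'|\sup\|Z\|_\infty\le1-\bar\gamma$.

Take a smooth $\psi$ with $\psi(0)=0$ and $0\le\psi'\le1$. Require $\psi'=0$ outside $[T_0,P-T_0]$ and $\psi'=1$ on $[T_0+1,P-T_0-1]$. For large $P$, the mean speed $\bar\psi=\psi(P)/P$ is at least $1-\varepsilon/3$.

Let $\lambda_1,\lambda_2:[0,1]\to[0,1]$ be smooth functions of a parameter $\mu$. Require $\lambda_1=0$ on $[0,1/4]$, $\lambda_1=1$ on $[1/2,1]$, $\lambda_2=0$ on $[0,1/2]$, and $\lambda_2(1)=1$. Define

$$
Y(\mu,\theta)=\lambda_1A(\theta)Z\big(\lambda_2\psi(\theta)\big)+\bar\gamma\lambda_2\big(\bar\psi\theta-\psi(\theta)\big)\mathbf 1,\qquad
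\zeta(\mu)=\bar\gamma(1-\lambda_2\bar\psi).
$$

The map $Y$ extends smoothly and $P$-periodically in $\theta$. For $\mu\le1/4$, $Y$ vanishes and $\zeta$ is constant. Moreover $0\le\zeta\le1$ and $\zeta(1)\le\varepsilon/3$. We claim that

$$
\partial_\theta Y+\zeta(\mu)\mathbf 1=\lambda_1A'Z+\lambda_1A\lambda_2\psi'Z'+\bar\gamma(1-\lambda_2\psi')\mathbf 1\ \in\ \mathcal K(Y).\tag{15}
$$

If $\lambda_2\psi'=0$, this follows from (14). Otherwise $\lambda_1A=1$ and $A'=0$. Then $Y$ equals $Z(\lambda_2\psi)$ up to a multiple of $\mathbf 1$, and the vector in (15) is a convex combination of $Z'$ and $\bar\gamma\mathbf 1$.

*Step 2: changing the phase.* Let $\operatorname{sat}:\mathbb R\to[-1,1]$ be smooth, equal to $1$ on $[1,\infty)$ and to $-1$ on $(-\infty,-1]$. For $y\in[0,1]$ put

$$
S(y,\theta)=\operatorname{sat}\Big(M_1\big(\cos(\theta/M_2)+3-6y\big)\Big).
$$

If $|S|<1$, the cosine lies in an interval of length $2/M_1$. We can therefore choose $M_1\ge1$ so that, for every $y$ and $M_2$, this happens on at most a fraction $\varepsilon/3$ of a period in $\theta$. The mean $\bar\zeta(y)$ of $\zeta(|S(y,\cdot)|)$ then lies in $[0,2\varepsilon/3]$.

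With $S_\pm=\max\{\pm S(y,\theta),0\}$, define

$$
H(y,\theta,\theta')=Y(S_+,\theta)+Y(S_-,\theta')+\mathbf 1\int_0^\theta\big[\zeta(|S(y,t)|)-\bar\zeta(y)\big]\,dt .
$$

This map is smooth, because $Y$ and $\zeta$ are constant in $\mu$ near zero. Its first derivatives are bounded, because $Y$, $S$ and the integral are periodic in their phase variables. Also, $H=Y(1,\theta)$ for $y\le1/6$, and $H=Y(1,\theta')$ for $y\ge5/6$.

Let $\theta_*=\theta$ if $S\ge0$, and $\theta_*=\theta'$ otherwise. Then $H$ equals $Y(|S|,\theta_*)$ up to a multiple of $\mathbf 1$, and

$$
(\partial_\theta+\partial_{\theta'})H=(\partial_\theta Y)(|S|,\theta_*)+\zeta(|S|)\mathbf 1-\bar\zeta(y)\mathbf 1+\mathcal O(M_1/M_2).
$$

Choose $M_2$ so that the last term has norm at most $\varepsilon/3$. By (15), the left side is within $\varepsilon$ of $\mathcal K(H)$.

*Step 3: gluing.* With $j=\lfloor b\rfloor$ and $y=b-j$, set

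$$
\Psi(a,b,c)=H\big(y,\ a+jc,\ a+(j+1)c\big).
$$

On both sides of the plane $b=j$, and near it, this equals $Y(1,a+jc)$. Thus $\Psi$ is smooth. Finally,

$$
\partial_a\Psi=(\partial_\theta+\partial_{\theta'})H,\qquad\partial_b\Psi=\partial_yH,\qquad
\partial_c\Psi-b\,\partial_a\Psi=-y\,\partial_\theta H+(1-y)\,\partial_{\theta'}H,
$$

which proves (13). ∎

We can now state the lower bound. Its instances satisfy Assumptions 1 and 2 with $\sigma=0$, each $\mathbb P_i$ being a point mass.

**Theorem 8.** *Let $W$ be a rule and $0\le\gamma<\chi(W)$. There are $\eta,\delta,R>0$, depending only on $W$ and $\gamma$, for which the following holds. Consider finding a $(\gamma,\eta)$-stationary point when $X=\{x\in\mathbb R^n:\|x\|\le2R\}$ and, on $\{\|x\|<3R\}$, the losses $h_i$ are smooth with $\|\nabla h_i\|\le1$ and $\|\nabla^2h_i\|\le\delta$.*

*(a) For all large $n$, every randomized algorithm that succeeds with probability at least $1/2$ on each instance needs $2^{c_0n}$ queries in the worst case. Here $c_0>0$ is universal, and a query may return the exact losses and all their derivatives at a point.*

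*(b) The problem is PPAD-hard when the losses are specified by a program that evaluates their values and gradients to precision $1/p$ in time polynomial in the input size and $p$.*

**Proof.** Choose $\gamma'\in(\gamma,\chi(W))$ and $\varepsilon\in(0,1)$ with $(\gamma'-4\varepsilon)/(1+4\varepsilon)>\gamma$. Take $\eta$ and $\Psi$ from Lemma 7 at level $\gamma'$. Decreasing $\eta$ only enlarges $\mathcal K$, so assume $\eta\le r_0$. Take $a,b,c$ from Lemma 6 and define

$$
\tilde h(x)=\Psi\big(N^2a(x),\,Nb(x),\,Nc(x)\big).
$$

By the chain rule and the last two bounds in (13),

$$
N^{-2}\nabla\tilde h_i=(\partial_a\Psi_i)\,(\nabla a+b\nabla c)+\mathcal O(1/N).
$$

Hence there is $N\ge1$, independent of $n$ and $G$, with the following property. At every $x\in\mathbb B$, some $v\in\mathcal K(\tilde h(x))$ satisfies

$$
\|N^{-2}\nabla\tilde h_i(x)-v_iU(x)\|\le4\varepsilon,\qquad i=1,\dots,m.\tag{16}
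$$

Set $R=(1+4\varepsilon)N^2$ and $h(x)=\tilde h(x/R)$. By (16), $\|\nabla h_i\|\le1$. The losses are a fixed smooth function of the eight functions in Lemma 5, so their Hessians have a bound $\delta$ independent of $n$ and $G$.

Let $\hat x\in X$ with $\hat x/R\notin\mathcal G$, and let $q\in W^\eta(h(\hat x))$ and $w\in N_X(\hat x)$. By Lemma 5, $U=U(\hat x/R)$ is a unit vector and $\langle w,U\rangle\ge0$. Then (16) gives

$$
\Big\|\sum_iq_i\nabla h_i(\hat x)+w\Big\|\ge\Big\langle\sum_iq_i\nabla h_i(\hat x)+w,\ U\Big\rangle\ge\frac{\gamma'-4\varepsilon}{1+4\varepsilon}>\gamma .
$$

Thus, if $x$ is $(\gamma,\eta)$-stationary, $x/R$ is within $r_0$ of a point of $\mathcal G$. An end of $G$ then lies within four steps of $C(x/R)$.

*(a)* By Hoeffding's inequality for random sign vectors, there are $2^k$ unit vectors satisfying (10) with $k=\Omega(n)$. Let $G$ be a uniformly random Hamiltonian path starting at $o$. A graph query reveals the neighbors of one vertex. By Lemma 5, a bounded number of graph queries simulates any loss query, and a bounded number converts a stationary point into the end of the path.

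Suppose $t$ graph queries have missed the end. The revealed edges form at least $2^k-2t$ directed fragments. Apart from the fragment containing $o$, their order is uniformly random. The next query therefore hits the end with probability at most $1/(2^k-2t-1)$. Success with probability $1/2$ requires $\Omega(2^k)$ queries.

*(b)* We need vectors $e_u$ for which $C(x)$ can be listed efficiently. Let $\mathbb F$ be the field whose order $Q$ is the smallest power of four exceeding $576^3k$. Let $P_u$ be the polynomial over $\mathbb F$ whose coefficients are the bits of $u$. In dimension $n=Q^2$, let $e_u$ be $Q^{-1/2}$ times the indicator of the graph of $P_u$ in $\mathbb F^2$. Distinct polynomials agree at fewer than $k$ points, so (10) holds.

For $\|x\|<3$, at most $576Q$ coordinates of $x$ exceed $1/(8\sqrt Q)$. The other coordinates contribute at most $1/8$ to $\langle x,e_u\rangle$. If $\langle x,e_u\rangle\ge1/4$, the Cauchy–Schwarz inequality shows that the graph of $P_u$ contains at least $Q/576$ of the large coordinates.

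Given $J$ distinct points of $\mathbb F^2$, the algorithm of Guruswami and Sudan (1999) lists, in polynomial time, all polynomials of degree at most $k$ that pass through more than $\sqrt{kJ}$ of them. Since $Q/576>\sqrt{576kQ}$, it finds $C(x)$.

The END-OF-LINE circuits then give the relevant pieces of $\Gamma$, and $s(x)$ is found by a one-dimensional search. All remaining ingredients are fixed smooth functions of a fixed number of variables. By stability, the cycle can be given rational vertices. With standard bump functions and numerical quadrature, these ingredients and their derivatives are computable to precision $1/p$ in time polynomial in $p$. This is a polynomial-time reduction from END-OF-LINE. ∎

## 5. An explicit threshold

### 5.1 Mean–semideviation weights

The rule (2) is the subdifferential of

$$
\rho_\varkappa(z)=\bar z+\frac\varkappa m\sum_i\max(0,z_i-\bar z),
$$

so its threshold is zero. Let $W_\varkappa$ be the self-normalized rule (3). Its values are convex, being images of boxes under a linear-fractional map. Theorem 2 lets us compute its threshold by exhibiting a family of cycles and a matching risk functional.

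**Proposition 9.** *For $m=3$ and $\varkappa\in(0,1]$,*

$$
\chi(W_\varkappa)=\frac{\varkappa^2}{18+24\varkappa+7\varkappa^2}.
$$

**Proof.** Put $c_j=\varkappa/(3+j\varkappa)$ for $j=1,2$, and $c=(c_1+c_2)/2$. The claimed value is

$$
\gamma_*=\frac{c_1-c}{1+c}=\frac{c-c_2}{1+c}.
$$

Let $v=(0,1,-1)$ and $e=(2,-1,-1)$. In the region $z_2>\bar z>z_3$, the weights satisfy $\langle q,v\rangle=c_1$ if $z_1<\bar z$, and $\langle q,v\rangle=c_2$ if $z_1>\bar z$.

For small $\tau>0$, consider the closed polygon that starts at $v-\tau^2e$ and has the successive sides

$$
v-(c+\tau)\mathbf 1,\qquad2\tau^2e+\tau\mathbf 1,\qquad-v+(c-\tau)\mathbf 1,\qquad-2\tau^2e+\tau\mathbf 1 .
$$

The first side lies in $\{z_1<\bar z\}$ and the third in $\{z_1>\bar z\}$. As $\tau\to0$, their slopes tend to $\gamma_*$. The slopes of the other two sides tend to one, uniformly over $q\in\mathcal S$. Hence $\chi(W_\varkappa)\ge\gamma_*$.

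For the reverse inequality, let $q(z)$ be the weight vector at a point where no coordinate equals $\bar z$. Define

$$
\rho(z)=\frac{\langle q(z),z\rangle\pm\gamma_*\min_iz_i}{1\pm\gamma_*}.
$$

The upper sign applies when one coordinate exceeds $\bar z$, and the lower sign when two do. Up to a permutation, these regions meet at the points $t\mathbf 1+t'v$ with $t'\ge0$. There both formulas give $t+t'c$, because

$$
\frac{c_1-\gamma_*}{1+\gamma_*}=c=\frac{c_2+\gamma_*}{1-\gamma_*}.
$$

So $\rho$ extends to a continuous piecewise linear element of $\mathcal R$. Almost everywhere, $\|(1\pm\gamma_*)\nabla\rho-q\|_1=\gamma_*$. Theorem 2 gives $\chi(W_\varkappa)\le\gamma_*$. ∎

**Remark 10.** The obstruction persists on large data sets. If $m$ is a multiple of three, repeating coordinates preserves the cycles above, so $\chi(W_\varkappa)\ge\varkappa^2/49$. For every $m$, comparison with $\rho_\varkappa$ gives $\chi(W_\varkappa)\le\varkappa^2/2$.

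### 5.2 Remarks on the assumptions

The threshold is exact for the class in which the Lipschitz constant is fixed, while $\delta$ and the diameter of $X$ are arbitrary constants independent of $n$. In Theorem 8, $\delta$ and $R$ may grow as $\gamma$ approaches $\chi(W)$. We do not determine the best residual for a prescribed pair $(\delta,R)$.

Translation invariance is used in both bounds, and we make no claim for other weightings. Theorem 4 counts samples. The method also needs projections onto $X_k$, and projections and linear minimization over $W^\eta(u)\subset\mathbb R^m$. The cost of the latter operations depends on how the rule is represented.

Our residual is a norm, whereas Zhu et al. (2023) bound a squared norm. For a nonsmooth risk measure, Definition 1 is also less demanding than a bound of the same size on the gradient of the Moreau envelope. Theorem 4 should therefore not be read as a faster rate for their criterion. The weaker requirement makes Theorem 8 stronger.

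## 6. Conclusion

For a translation-invariant reweighting rule on finitely many groups, one number determines the accuracy that can be guaranteed independently of the model dimension. It depends only on the rule, and it can be bounded from below by a cycle and from above by a risk functional. Above it, Lipschitz weakly convex losses can be handled with $\tilde{\mathcal O}(\varepsilon^{-4})$ samples. Below it, the problem needs exponentially many queries and is PPAD-hard, even for smooth losses with exact derivatives. The mean–semideviation example shows that the choice of normalization alone can move the threshold from zero to a positive constant.
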